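# Exact preview requirements for approximately symbolic models of a class of nonlinear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control interface makes a continuous-time system follow its state-space abstraction. It is usually given only the present abstract input, although that input comes from a planner and could be announced in advance. We determine how much nonlinearity can be handled with $T$ time units of such preview. The systems are networks of identical linear agents coupled by a known Lipschitz nonlinearity. The agent is assumed stabilizable, and its channel from the input to the argument of the nonlinearity is assumed nonzero and free of imaginary-axis zeros. For every $T\ge0$, a variational formula gives a critical Lipschitz constant $\ell^*(T)$. Below it, every network, including a single agent, has an interface whose precision and input margin are proportional to the grid size. Above it, there is a sufficiently large network for which no interface with preview $T$ attains the prescribed state precision, on any grid. For a three-state agent, the known matrix inequality covers Lipschitz constants below $1/2$, whereas $\ell^*(T)=\frac12\sqrt{1+T^2}$.

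## I. Introduction

Symbolic control solves a synthesis problem on a discrete model and then transfers the solution to the physical system [1]. Yu and Dimarogonas [2], [3] carry out this transfer without sampling time. They quantize only the state, and connect the two systems by a control interface in the sense of [4]. For nonlinearities satisfying an incremental quadratic constraint [5], they obtain the interface from a matrix inequality.

Their framework contains two information patterns. In the definition of approximate simulation, the concrete input may depend on the whole future of the abstract input. The interface sees none of that future. The same holds for the interfaces of [6] and for feedback built from control contraction metrics [7]. This suggests a question: *how far ahead must an interface see in order to handle a given amount of nonlinearity?*

This paper answers the question for networks of identical agents with Lipschitz coupling, under a stabilizability and rank assumption on the agent (Assumption 1). It goes beyond the existing conditions in two respects.

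1. For every $T$, we construct an interface with preview $T$ for all Lipschitz constants below an explicit number $\ell^*(T)$. This number can exceed the limit of the matrix inequality in [2], [3] by an arbitrarily large factor.
2. We show that $\ell^*(T)$ cannot be increased if the number of agents is arbitrary. This holds even for nonlinear dynamic interfaces that know the nonlinearity and use unbounded inputs.

The ends of the curve $\ell^*$ turn out to be familiar quantities: the quadratic stabilizability margin [8], and the stabilizability version of the complex structured distance to uncontrollability [9]. The contribution is the exact curve between them.

The closest earlier work on preview treats different problems. In $H_\infty$ preview control [10], [11], an external disturbance is known in advance. Here the corresponding signal is the increment of the nonlinearity, which depends on the future tracking error and so cannot be announced. Gain scheduling on the present parameter is studied in [12]. For switched linear systems with knowledge of future modes, [13] gives a hierarchy of matrix inequalities. We are not aware of an earlier formula for the tolerable nonlinearity as a function of the preview. Our construction uses Leech's theorem [14]. The idea of proving a test exact by taking many copies of the linear part appears in [15], for stability analysis.

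Section II fixes the setting, and Section III introduces interfaces with preview and the constant $\ell^*(T)$. The two main theorems are proved in Section IV. Section V evaluates $\ell^*$, Section VI solves an example, and Section VII concludes.

## II. Preliminaries

### A. Notation

For vectors and matrices, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and inner product. Operator norms are written $\|\cdot\|$, and $\mathbf i$ is the imaginary unit. We write $L^2$ for $L^2(0,\infty)$, with norm $\|\cdot\|_2$. Its elements are extended by zero to negative times unless stated otherwise.

A matrix over $H^\infty$, the bounded analytic functions on the right half-plane, is identified with the causal operator that it defines on $L^2$. A star denotes the adjoint of this operator. Such operators act on matrix-valued signals column by column, with the same norm.

### B. System properties

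Fix $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $E\in\mathbb R^{n\times l}$ and $H\in\mathbb R^{k\times n}$. The concrete system is

$$\Sigma:\quad \dot x=Ax+Bu+Ep(Hx),\qquad x(t)\in\mathbb R^{n\times N}. \tag{1}$$

Each column of $x$ is the state of one agent, and $p:\mathbb R^{k\times N}\to\mathbb R^{l\times N}$ is a known $\ell$-Lipschitz map. We call (1) an *$\ell$-network*. The case $N=1$ is a single Lipschitz system.

As in [2], let $Q_\eta$ round each entry to a nearest multiple of $2\eta/\sqrt{nN}$, where $\eta>0$. Thus $|Q_\eta(x)-x|\le\eta$. The abstract system is

$$\Sigma':\quad x'=Q_\eta(\xi),\qquad \dot\xi=A\xi+Bv+Ep(H\xi),\qquad \xi(0)=x_0', \tag{2}$$

where $x_0'$ is a lattice point. The inputs $u$ and $v$ are measurable and locally bounded, with values in sets $U$ and $U'$. Let $\hat X_0$ be the set of initial pairs with $|x_0-x_0'|\le\eta$.

**Definition 1** ([2], with the state as output). $\Sigma$ is *$\varepsilon$-approximately simulated* by $\Sigma'$ if, for each $(x_0,x_0')\in\hat X_0$ and each $v$, some $u$ gives $|x(t)-x'(t)|\le\varepsilon$ for all $t\ge0$.

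The following assumption is in force throughout.

**Assumption 1.** The pair $(A,B)$ is stabilizable, and there is $\rho\ge1$ such that

$$\operatorname{rank}\begin{pmatrix}A-\mathbf i\omega I&B\\H&0\end{pmatrix}=n+\rho\qquad\text{for all }\omega\in\mathbb R.$$

Fix $L_0$ such that $A_0=A+BL_0$ is Hurwitz, and put

$$G_u(s)=H(sI-A_0)^{-1}B,\qquad G_w(s)=H(sI-A_0)^{-1}E.$$

Then $G_u$ has rank $\rho$ on the imaginary axis. We need two known facts.

**Lemma 1.** There are real rational matrices $G_{\rm in},G_o,G_r$ without poles in $\operatorname{Re}s\ge0$ such that

$$G_u=G_{\rm in}G_o,\qquad G_{\rm in}=G_uG_r.$$

Here $G_{\rm in}$ and $G_o$ are proper, and $G_{\rm in}$ is $k\times\rho$ and isometric on $L^2$.

**Proof:** Unimodular column operations bring $\det(sI-A_0)G_u(s)$ to the form $[N_1\ \ 0]$, with $N_1$ column reduced of rank $\rho$. Divide each column of $N_1$ by $s+1$ raised to the degree of that column. The result is stable and proper, with full column rank on the imaginary axis and at infinity. Such a matrix is an inner matrix times a stable, stably invertible one [16, Ch. 13]. Take $G_{\rm in}$ to be the inner factor. □

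**Lemma 2** (Leech [14]). Let $\mathcal A,\mathcal B$ be matrices over $H^\infty$ with equally many rows. If $\mathcal B\mathcal B^*\preceq\mathcal A\mathcal A^*$ on $L^2$, then $\mathcal B=\mathcal AX$ for a matrix $X$ over $H^\infty$ with $\|X\|\le1$.

This is the half-plane form of the theorem, obtained by the Cayley transform. For real data, averaging $X(s)$ and $\overline{X(\bar s)}$ makes $X$ real.

## III. Control interfaces with preview

**Definition 2.** An *interface with preview $T\ge0$* is a map $(x_0,x_0',v)\mapsto u$ such that, for every $t$, the restriction of $u$ to $[0,t]$ depends only on $x_0$, $x_0'$ and the restriction of $v$ to $[0,t+T]$.

It has *precision* $\varepsilon$ if $|x(t)-x'(t)|\le\varepsilon$ for all $t$, all initial pairs in $\hat X_0$ and all $U'$-valued $v$. It is *admissible* if $u$ is $U$-valued for all these data.

The map may depend on $p$ and $\eta$ in any way. Every well-posed deterministic feedback from the past of $v$, $x$ and $x'$ is an interface with preview $0$. An admissible interface with precision $\varepsilon$ implies $\varepsilon$-approximate simulation.

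**Definition 3.** An *adjoint pair* consists of square-integrable functions $\lambda:[0,\infty)\to\mathbb R^{n\times r}$ and $\nu:[0,\infty)\to\mathbb R^{k\times r}$, for some $r\ge1$, such that $\nu\ne0$ and

$$\dot\lambda=-A^\top\lambda-H^\top\nu,\qquad B^\top\lambda=0. \tag{3}$$

Its *tail energies* are

$$\mathcal E_\nu(\tau)=\int_\tau^\infty|\nu|^2dt,\qquad \mathcal E_\lambda(\tau)=\int_\tau^\infty|E^\top\lambda|^2dt.$$

The *critical constant* is

$$\ell^*(T)=\inf\big\{\ell>0:\ \text{some adjoint pair has }\mathcal E_\nu(\tau)\le\ell^2\mathcal E_\lambda(\tau)\text{ for all }\tau\in[0,T]\big\}, \tag{4}$$

with $\inf\emptyset=\infty$. It is nondecreasing in $T$.

Since $B^\top\lambda=0$, one may replace $A$ by $A_0$ in (3). Hence

$$\lambda(t)=\int_t^\infty e^{A_0^\top(t'-t)}H^\top\nu(t')\,dt',\qquad B^\top\lambda=G_u^*\nu,\qquad E^\top\lambda=G_w^*\nu.$$

The inequalities of Cauchy–Schwarz and Young give a constant $C>0$, independent of the pair, such that

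$$\max\{|\lambda(t)|^2,\ |E^\top\lambda(t)|^2,\ \mathcal E_\lambda(t)\}\le C\,\mathcal E_\nu(t). \tag{5}$$

Adjoint pairs correspond exactly to the nonzero $\nu$ whose columns lie in

$$\mathcal N:=\ker G_u^*=\ker G_{\rm in}^*.$$

To see that the two kernels agree, put $F_\epsilon(s)=(1+\epsilon s)^{-q}$, with $q\ge1$ fixed so that $F_\epsilon G_r$ is strictly proper. One inclusion follows from $G_u=G_{\rm in}G_o$. The other follows from $G_{\rm in}F_\epsilon=G_u(F_\epsilon G_r)$, because $F_\epsilon\to I$ strongly as $\epsilon\downarrow0$. The orthogonal projection onto $\mathcal N$ is $I-G_{\rm in}G_{\rm in}^*$.

**Proposition 1.** Given $\ell>0$ and $T\ge0$, there is $c_0>0$ with the following property. If an adjoint pair satisfies $\mathcal E_\nu(0)=1$ and $\mathcal E_\nu\le\ell^2\mathcal E_\lambda+c_0$ on $[0,T]$, then $\mathcal E_\nu(T)\ge c_0$.

**Proof:** Let $h=1/(2\ell^2C)$. By (5), $\mathcal E_\lambda(\tau)\le Ch\,\mathcal E_\nu(\tau)+C\mathcal E_\nu(\tau+h)$. Therefore

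$$\mathcal E_\nu(\tau)\le2\ell^2C\,\mathcal E_\nu(\tau+h)+2c_0,\qquad \tau\in[0,T].$$

Iterating from $\tau=0$ until the argument exceeds $T$ gives $1\le C'(\mathcal E_\nu(T)+c_0)$, where $C'$ depends only on $\ell,C,T$. Take $c_0=1/(2C')$. □

The next two propositions describe the two sides of the threshold.

**Proposition 2.** If $0<\ell<\ell^*(T)$, there are times $0=\tau_0<\dots<\tau_J=T$, positive weights $\theta_0,\dots,\theta_J$ with sum one, and $c>0$ such that every adjoint pair satisfies

$$\sum_{i=0}^J\theta_i\big(\mathcal E_\nu(\tau_i)-\ell^2\mathcal E_\lambda(\tau_i)\big)\ge c\,\mathcal E_\nu(0). \tag{6}$$

**Proof:** We may assume that adjoint pairs exist. Normalize them by $\mathcal E_\nu(0)=1$ and put $f=\mathcal E_\nu-\ell^2\mathcal E_\lambda$. Choose $c_1\in(0,c_0)$ with $\ell(1-c_1/c_0)^{-1/2}<\ell^*(T)$.

If $f\le c_1$ on $[0,T]$, Proposition 1 gives $f\le(c_1/c_0)\mathcal E_\nu$ there, which contradicts (4). Thus $\max_{[0,T]}f>c_1$. By (5), $\dot f\le\ell^2C$. So a sufficiently fine grid, the same for all pairs, satisfies $\max_if(\tau_i)\ge c_1/2$.

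The vectors $(f(\tau_i))_i$ form a bounded set. This set is convex, because juxtaposing the columns of two scaled pairs adds their tail energies. Separate it from the open convex set $\{y:\max_iy_i<c_1/2\}$. This yields a probability vector $\theta$ with $\sum_i\theta_if(\tau_i)\ge c_1/2$ for all pairs. A small perturbation makes all weights positive and leaves (6) valid with $c=c_1/4$. □

**Proposition 3.** If $\ell>\ell^*(T)$, there are $\ell_1\in(0,\ell)$, $T'>T$, $\sigma>0$ and continuous, exponentially decaying functions $\lambda,\nu$ such that

$$\dot\lambda=(\sigma I-A^\top)\lambda-H^\top\nu,\qquad B^\top\lambda=0, \tag{7}$$

$$\int_\tau^\infty|\nu|^2dt<\ell_1^2\int_\tau^\infty|E^\top\lambda|^2dt\qquad\text{for all }\tau\in[0,T']. \tag{8}$$

**Proof:** Take $\ell_0<\ell_1<\ell$ and a pair satisfying the inequalities in (4) with $\ell_0$. Proposition 1 gives $\mathcal E_\nu(T)>0$. Hence (8) holds on $[0,T]$, and by continuity on some larger interval $[0,T']$.

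These strict inequalities survive small $L^2$ perturbations. Approximate $\nu$ by a continuous function of compact support, and project its columns onto $\mathcal N$. Since $G_{\rm in}$ is rational and stable, the resulting pair is continuous and decays exponentially. Finally, multiply it by $e^{\sigma t}$ with $\sigma>0$ small. □

## IV. Symbolic models

**Theorem 1.** Suppose Assumption 1 holds and $0<\ell<\ell^*(T)$. There are $K,\alpha>0$, independent of $N$, $p$ and $\eta$, such that every $\ell$-network has an interface with preview $T$ satisfying

$$|x(t)-\xi(t)|+|u(t)-v(t)|\le Ke^{-\alpha t}|x_0-x_0'| \tag{9}$$

for all $x_0,x_0',v$ and $t\ge0$. This interface has precision $\varepsilon$ whenever $\eta\le\varepsilon/(K+1)$. It is admissible whenever $U$ contains the closed $K\eta$-neighborhood of $U'$.

The idea is to build the future argument of the nonlinearity in installments, the $i$-th of which is fixed $\tau_i$ time units in advance. The change in $p$ caused by an installment is then known equally early, and is at most $\ell$ times its size.

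**Proof:** *Step 1: linear filters.* Choose $\ell_1\in(\ell,\ell^*(T))$ and apply Proposition 2 to $\ell_1$. For a tuple of signals $y=(y_0,\dots,y_J)$ of any common size, define

$$(\mathcal Dy)(t)=\sum_i\sqrt{\theta_i}\,y_i(t-\tau_i).$$

Then $\|\mathcal D^*\nu\|_2^2=\sum_i\theta_i\int_{\tau_i}^\infty|\nu|^2dt$. Thus (6) says that

$$\mathcal Q=\mathcal D\mathcal D^*-\ell_1^2G_w\mathcal D\mathcal D^*G_w^*$$

satisfies $\langle\mathcal Q\nu,\nu\rangle\ge c\|\nu\|_2^2$ on $\mathcal N$. Split a general $\nu$ along $\mathcal N\oplus\mathcal N^\perp$ and complete the square. This gives

$$\mathcal Q+\kappa^2G_{\rm in}G_{\rm in}^*\succeq0,\qquad \kappa^2=\|\mathcal Q\|+\|\mathcal Q\|^2/c.$$

Lemma 2, with $\mathcal A=[\mathcal D\ \ \kappa G_{\rm in}]$ and $\mathcal B=\ell_1G_w\mathcal D$, provides causal contractions $X_1,X_2$ such that

$$\ell_1G_w\mathcal D=\mathcal DX_1+\kappa G_{\rm in}X_2.$$

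Define

$$\mathcal K=-\frac{\kappa}{\ell_1}F_\epsilon G_rX_2,\qquad \mathcal Y=\frac1{\ell_1}F_\epsilon X_1+(1-F_\epsilon)\operatorname{diag}(G_w,\dots,G_w).$$

Delays and scalar filters commute with transfer matrices, and $G_{\rm in}=G_uG_r$. Therefore

$$G_w\mathcal D+G_u\mathcal K=\mathcal D\mathcal Y. \tag{10}$$

Since $G_w$ is strictly proper, $\|(1-F_\epsilon)G_w\|\to0$ as $\epsilon\downarrow0$. Fix $\epsilon$ so that $\ell\|\mathcal Y\|<1$. Since $F_\epsilon G_r$ is stable and strictly proper, $\mathcal K$ is bounded from $L^2$ to both $L^2$ and $L^\infty$.

*Step 2: splitting the nonlinearity.* Put

$$p_t(z)=p(H\xi(t)+z)-p(H\xi(t)),\qquad z_i(t)=\sum_{j\ge i}\sqrt{\theta_j}\,y_j(t-\tau_j),\qquad z_{J+1}=0.$$

For $t\ge0$, define

$$(\Phi y)_i(t)=\frac{p_{t+\tau_i}\big(z_i(t+\tau_i)\big)-p_{t+\tau_i}\big(z_{i+1}(t+\tau_i)\big)}{\sqrt{\theta_i}}.$$

This involves $y_j(t+\tau_i-\tau_j)$ only for $j\ge i$. Hence $\Phi$ is causal in $y$, and it uses $\xi$ only up to time $t+T$. The two arguments differ by $\sqrt{\theta_i}\,y_i(t)$, so

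$$|(\Phi y)_i(t)|\le\ell\,|y_i(t)|. \tag{11}$$

Moreover, $z_0=\mathcal Dy$, and $z_i(t)=0$ when $\tau_i>t$. The sum defining $\mathcal D\Phi y$ therefore telescopes:

$$(\mathcal D\Phi y)(t)=p_t\big((\mathcal Dy)(t)\big). \tag{12}$$

*Step 3: closing the loop.* Let $e_0=x_0-x_0'$ and $y^0(t)=(\theta_0^{-1/2}He^{A_0t}e_0,0,\dots,0)$. Consider

$$y=\mathcal Y\Phi y+y^0. \tag{13}$$

In the norm $\|e^{-\beta t}y\|_2$, the map $\Phi$ has a Lipschitz constant independent of $\beta\ge0$, because it only delays $y$. In the same norm, $\mathcal Y$ has gain $\sup_{\operatorname{Re}s>\beta}\|\mathcal Y(s)\|$, which tends to zero as $\beta\to\infty$. So Picard iteration solves (13). The iterates show that $y$ on $[0,t]$ depends only on $e_0$ and on $\xi$ on $[0,t+T]$.

Causality and (11), applied on each finite interval, now give

$$\|y\|_2\le\frac{\|y^0\|_2}{1-\ell\|\mathcal Y\|}. \tag{14}$$

Let $e$ solve

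$$\dot e=A_0e+B\mathcal K\Phi y+E\mathcal D\Phi y,\qquad e(0)=e_0.$$

By (10) and (13), $He=\mathcal Dy^0+\mathcal D\mathcal Y\Phi y=\mathcal Dy$. By (12), $x=\xi+e$ is then the solution of (1) under

$$u=v+L_0e+\mathcal K\Phi y. \tag{15}$$

The signal $\xi$ is computed from $x_0'$ and $v$ by (2). Thus (15) is an interface with preview $T$.

By (11), (14) and the stability of $A_0$, the quantities $\|e\|_2$ and $\sup_t(|e|+|u-v|)$ are at most $K_0|e_0|$, with $K_0$ independent of $N,p,v$. If $e_0\ne0$, the error therefore reaches $|e_0|/2$ within time $4K_0^2$. Restart the construction at the first such time, and repeat. The restarts do not accumulate, since $|\dot e|$ is bounded by a fixed multiple of the error at the last restart. This proves (9) with $K=2K_0$ and $\alpha=(\ln2)/(4K_0^2)$. The remaining claims follow from $|\xi-x'|\le\eta$. □

We next show that the bound on $\ell$ is exact.

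**Theorem 2.** Suppose Assumption 1 holds and $\ell>\ell^*(T)$. There are $N$ and $\bar v>0$ with the following property. For every $\varepsilon>0$, there is an $\ell$-network of $N$ agents for which no interface with preview $T$ has precision $\varepsilon$, for any $\eta>0$. This holds with $u$ unconstrained and $U'=\{v:|v|\le\bar v\varepsilon\}$.

In the proof, an adversary repeatedly launches copies of the pair from Proposition 3 into groups of agents. It reports each choice to the nonlinearity through $v$, but so late that the preview is of no use. The inequalities (8) allow the older copies to compensate for those not yet reported.

**Proof:** Take $\lambda,\nu,\sigma,\ell_1,T'$ from Proposition 3, and let $r$ be the number of columns. Put

$$\delta=\frac{\ell-\ell_1}2,\qquad \gamma=\frac12\Big(\int_{T'}^\infty|E^\top\lambda|^2dt\Big)^{1/2}>0.$$

Integers $J\ge1$, $D>J$ and $M$ will be chosen in Step 1. Let $h=T'/J$.

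*Step 1: a moving covector.* Take $DM^J$ groups of $r$ agents, labelled by $\mathbb Z_D\times\{1,\dots,M\}^J$. Call them the *main agents*. For a matrix $a$ with $r$ columns and a label $b$, let $a\otimes b$ equal $a$ on group $b$ and zero on the other groups.

A *play* is a sequence $(i_j)_{j\in\mathbb Z}$ in $\{1,\dots,M\}$ with $i_j=1$ for $j\le0$. Put

$$b_j=(j\bmod D;\ i_{j-J+1},\dots,i_j),$$

and let $b_j^i$ be this label with its last letter replaced by $i$. Define

$$\Lambda(t)=\sqrt h\sum_{j:\,jh\le t}\Big(\lambda(t-jh)\otimes b_j-\frac1M\sum_{i=1}^M\lambda(t-jh)\otimes b_j^i\Big),$$

$$\Lambda_j=\sqrt h\sum_{d=0}^{D-1}\lambda(dh)\otimes b_{j-d}.$$

Define $\Gamma(t)$ and $\Gamma_j$ in the same way from $\nu$. By exponential decay, $(\Lambda,\Gamma)$ is bounded and satisfies (7) between multiples of $h$.

Let $t=jh+t'$ with $0\le t'<2h$. Then

$$\begin{aligned}|\Lambda(t)-\Lambda_j|\le{}&\sqrt h\,\sup|\lambda|+\Big(h\sum_{d\ge0}|\lambda(dh+t')-\lambda(dh)|^2\Big)^{1/2}\\&+\sqrt h\sum_{d\ge D}|\lambda(dh+t')|+\sqrt{h/M}\sum_{d\ge0}|\lambda(dh+t')|.\end{aligned}$$

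The four terms account for the copy launched at $(j+1)h$, the time shift, the old copies and the averages. The second uses the fact that $b_j,\dots,b_{j-D+1}$ are distinct. The first two tend to zero as $h\to0$, uniformly in $t'$, by continuity and exponential decay. For fixed $h$, the last two tend to zero as $D,M\to\infty$. The same estimates hold for $\Gamma$.

Choose $J$ large, and then $D$ and $M$ large, so that for every play and every $j$,

$$|\Lambda(t)-\Lambda_j|+|\Gamma(t)-\Gamma_j|\le\frac{\delta\gamma}{2(1+\ell\|E\|)},\qquad jh\le t<(j+2)h. \tag{16}$$

For $0\le d<J$, set $g_d=\sqrt h\,|E^\top\lambda(dh)|$ and $c_d=\sqrt h\,|\nu(dh)|$. Define $g_J,c_J\ge0$ by

$$g_J^2=h\sum_{d=J}^{D-1}|E^\top\lambda(dh)|^2,\qquad c_J^2=h\sum_{d=J}^{D-1}|\nu(dh)|^2.$$

By (8) and uniform convergence of the Riemann sums, the same choice can also ensure

$$g_J\ge\gamma,\qquad \sum_{d=e}^Jc_d^2\le\ell_1^2\sum_{d=e}^Jg_d^2\quad(0\le e\le J). \tag{17}$$

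*Step 2: nonlinearities that do not know the last $J$ letters.* Define the *mode*

$$\mu_j=(j\bmod D;\ i_{j-D-J+2},\dots,i_{j-J}).$$

There are finitely many modes. The mode $\mu_j$ determines $b_{j-d}$ for $J\le d<D$. Let the union of these groups be the root, at level $J$, of a tree.

For $d<J$, the values of $b_{j-d}$ compatible with the mode correspond bijectively to the words $(i_{j-J+1},\dots,i_{j-d})$. Take these groups as the nodes of level $d$, with ancestry given by prefixes. Different nodes consist of different agents.

The play selects a path $o_J,\dots,o_0$ in this tree, and $\Lambda_j,\Gamma_j$ are supported on that path. The part of $\Gamma_j$ on $o_d$ has norm $c_d$. Also,

$$E^\top\Lambda_j=\sum_{d=0}^Jg_d\,\hat g_{o_d},$$

where each $\hat g_o$ has norm one, is supported on the node $o$, and depends only on $o$ and the mode.

By (17), there are numbers $\pi_{de}\ge0$, for $0\le e\le d\le J$, such that

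$$\sum_{d\ge e}\pi_{de}=1,\qquad \sum_{e\le d}\pi_{de}c_e^2\le\ell_1^2g_d^2. \tag{18}$$

Indeed, serve the demands $c_J^2,\dots,c_0^2$ in this order, meeting $c_e^2$ from the unused part of the supplies $\ell_1^2g_d^2$ with $d\ge e$. Let $\pi_{de}$ be the fraction taken from supply $d$. If $c_e=0$, take $\pi_{ee}=1$.

Let $z$ be a matrix with $k$ rows and one column per main agent. Write $z_o$ for its part on the node $o$, and $z_{o,e}$ for its part on the level-$e$ descendants of $o$. A node counts as its own descendant, and $d(o)$ denotes its level. For each mode $\mu$, define

$$p_\mu(z)=\ell_1\sum_o\Big(\sum_{e\le d(o)}\pi_{d(o)e}|z_{o,e}|^2\Big)^{1/2}\hat g_o+\delta|z|\,\hat g_{\rm root}.$$

The square roots are seminorms of $z$, and by (18) their squares sum to at most $|z|^2$. The $\hat g_o$ are orthonormal. Hence $p_\mu$ is $(\ell_1+\delta)$-Lipschitz, and $p_\mu(0)=0$.

Since $|z_{o_d,e}|\ge|z_{o_e}|$, the Cauchy–Schwarz inequality and (18) give

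$$\langle E^\top\Lambda_j,p_{\mu_j}(z)\rangle\ge\sum_d\sum_{e\le d}\pi_{de}c_e|z_{o_e}|+\delta\gamma|z|\ge\langle\Gamma_j,z\rangle+\delta\gamma|z|.$$

Together with (16), this yields, for all $z$,

$$\langle E^\top\Lambda(t),p_{\mu_j}(z)\rangle\ge\langle\Gamma(t),z\rangle+\tfrac12\delta\gamma|z|,\qquad jh\le t<(j+2)h. \tag{19}$$

Applying (19) to $z$ and $-z$ shows that $\Lambda(t)\ne0$.

*Step 3: selecting the mode through $v$.* For each mode $\mu$, add two *selector agents*, and regard their joint state as $\chi_\mu\in\mathbb C^n$. This fixes $N$. Let $X$ be the state of the main agents, and let $R=R_0\varepsilon$. Put

$$\beta_\mu=\max\{0,\ |H\chi_\mu|/R-1\},\qquad q_\mu=\frac{\beta_\mu}{\max\{1,\sum_{\mu'}\beta_{\mu'}\}}.$$

Let $\Pi$ be the projection onto the ball of radius $\|H\|\varepsilon$. Define $p$ to be zero on the selectors and

$$p=\sum_\mu q_\mu\,p_\mu(\Pi(HX))$$

on the main agents. This map is $(\ell_1+\delta)$-Lipschitz in $HX$. Its Lipschitz constant in $(H\chi_\mu)_\mu$ is $O(1/R_0)$, independently of $\varepsilon$. So $p$ is $\ell$-Lipschitz for large $R_0$.

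Fix a smooth function $\varsigma:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. On $[jh,(j+1)h]$, define amplitudes

$$a_{\mu_{j-1}}(t)=6\big(1-\varsigma(t/h-j)\big),\qquad a_{\mu_j}(t)=6\,\varsigma(t/h-j),$$

and let all other $a_\mu$ be zero. Each derivative of these functions is bounded uniformly over all plays.

Since $\rho\ge1$, there is $b\in\mathbb R^m$ for which the polynomial vector $\mathsf n(s)=H\operatorname{adj}(sI-A_0)Bb$ is nonzero. With $\partial=d/dt$, put

$$\zeta_\mu=\frac{R\,a_\mu(t)e^{\mathbf i\omega t}}{|\mathsf n(\mathbf i\omega)|},\qquad \bar\chi_\mu=\operatorname{adj}(\partial I-A_0)Bb\,\zeta_\mu.$$

Then

$$\dot{\bar\chi}_\mu=A_0\bar\chi_\mu+Bb\det(\partial I-A_0)\zeta_\mu,\qquad H\bar\chi_\mu=\mathsf n(\partial)\zeta_\mu.$$

Leibniz's rule gives $|H\bar\chi_\mu|/R=a_\mu+O(1/\omega)$. Fix $\omega$ so that this error is at most $1/2$ for all plays.

Suppose that an interface has precision $\varepsilon$. Evaluating at $t=0$ shows that $\eta\le\varepsilon$. Let $x_0'$ be zero on the main agents and the rounding of $\bar\chi(0)$ on the selectors. It does not depend on the play. Use the abstract input that is zero on the main agents and

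$$v_\mu=L_0\xi_\mu+b\det(\partial I-A_0)\zeta_\mu$$

on the selectors. The abstract main agents stay at zero, and $|\xi_\mu-\bar\chi_\mu|\le C_0\eta$, where $C_0=\sup_{t\ge0}\|e^{A_0t}\|$. Fix $R_0$ as above and with $R_0\ge2\|H\|(2+C_0)$. Then $|v|\le\bar v\varepsilon$ for a constant $\bar v$ independent of $\varepsilon$, $\eta$ and the play.

The assumed precision gives $|X|\le\varepsilon$, so $\Pi(HX)=HX$. It also gives $|\chi_\mu-\bar\chi_\mu|\le(2+C_0)\varepsilon$, so $|H\chi_\mu|/R$ is within $1$ of $a_\mu$. On $[jh,(j+1)h]$, only $\beta_{\mu_{j-1}}$ and $\beta_{\mu_j}$ can therefore be nonzero, and one of them is at least $1$. Thus $p$ is a convex combination of $p_{\mu_{j-1}}(HX)$ and $p_{\mu_j}(HX)$ on this interval.

*Step 4: choosing the play.* Start the concrete selectors at their abstract values, and take $X(0)=\eta\Lambda(0)/|\Lambda(0)|$. This initial pair belongs to $\hat X_0$ and does not depend on the play. Let $V(t)=\langle\Lambda(t),X(t)\rangle$, so that $V(0)>0$. Between multiples of $h$, (7) and (19) give

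$$\dot V=\sigma V+\langle E^\top\Lambda,p\rangle-\langle\Gamma,HX\rangle\ge\sigma V.$$

The input $v$ on $[0,(j+J)h]$ depends only on the letters up to $i_{j-1}$. Since $Jh>T$, these letters determine $u$ on $[0,jh]$, and hence $X(jh)$. We may therefore choose $i_j$, successively for $j\ge1$, to maximize $\langle\lambda(0)\otimes b_j^i,X(jh)\rangle$ over $i$.

The jump of $V$ at $jh$ is $\sqrt h$ times the difference between this maximum and the average over $i$, so it is nonnegative. Consequently $V(t)\ge e^{\sigma t}V(0)$. This contradicts the boundedness of $\Lambda$ and $X$. □

**Remark 1.** Theorem 1 holds for every $N$, while Theorem 2 uses a large network and a nonsmooth coupling. For a fixed $N$, the threshold may be higher than $\ell^*(T)$. Unlike the static interface of [2], the interface (15) has memory and evaluates $p$.

## V. Applications

We first relate the results to the class considered in [2].

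**Remark 2.** Suppose that the nonlinear term $w(x)$ of $\dot x=Ax+Bu+Ew(x)$ satisfies the incremental quadratic constraint

$$e^\top M_1e+2e^\top M_2d-d^\top M_3d\ge0,\qquad e=x-\tilde x,\quad d=w(x)-w(\tilde x).$$

The constraint in [2] has this form, and its matrix inequality forces $M_3\succeq0$. Assume $M_3\succ0$. Completing the square shows that $M_1+M_2M_3^{-1}M_2^\top=H^\top H$ for some $H$ of full row rank, and that

$$M_3^{1/2}w(x)-M_3^{-1/2}M_2^\top x=p(Hx)$$

with $p$ 1-Lipschitz. The system thus has the form (1), with $A+EM_3^{-1}M_2^\top$ and $EM_3^{-1/2}$ in place of $A$ and $E$. Theorem 1 applies if these data satisfy Assumption 1 and $\ell^*(T)>1$.

With the Lipschitz multiplier, the condition of [2], [3] asks for $P\succ0$ and $L$ such that

$$P(A+BL)+(A+BL)^\top P+PEE^\top P+\ell^2H^\top H\prec0. \tag{20}$$

Let $\ell_{\rm LMI}$ be the supremum of the $\ell$ for which (20) is feasible, and let

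$$\ell_\infty=\inf\{\|\Delta\|:\ \Delta\in\mathbb C^{l\times k},\ (A+E\Delta H,B)\text{ is not stabilizable}\}.$$

**Proposition 4.** Under Assumption 1, $\ell^*(0)=\ell_{\rm LMI}$ and $\lim_{T\to\infty}\ell^*(T)=\ell_\infty$.

**Proof:** Call a complex triple $(s,\lambda,\nu)$ *critical* if

$$\operatorname{Re}s\ge0,\qquad \lambda\ne0,\qquad A^\top\lambda+H^\top\nu=s\lambda,\qquad B^\top\lambda=0.$$

Stabilizability gives $\nu\ne0$. By the Hautus test, $\ell_\infty$ is the infimum of $|\nu|/|E^\top\lambda|$ over critical triples.

If $\operatorname{Re}s>0$, the real and imaginary parts of $e^{-st}(\lambda,\nu)$ form a two-column adjoint pair with $\mathcal E_\nu/\mathcal E_\lambda\equiv|\nu|^2/|E^\top\lambda|^2$. Triples with $\operatorname{Re}s=0$ are limits of such triples, because the matrix in Assumption 1 has constant rank near each point of the axis. Hence $\ell^*(T)\le\ell_\infty$ for all $T$.

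*Long preview.* We use a Carleman weight and IMS-type localization. Let $0<\ell<\ell_\infty$, and put $\mathsf q=|\nu|^2-\ell^2|E^\top\lambda|^2$. There are $c,K_1>0$ such that

$$c(|\lambda|^2+|\nu|^2)\le\mathsf q+K_1|(A^\top-sI)\lambda+H^\top\nu|^2 \tag{21}$$

whenever $B^\top\lambda=0$ and $\operatorname{Re}s\ge0$. Otherwise there are unit vectors $(\lambda,\nu)$ with residual tending to zero and $\limsup\mathsf q\le0$. Along them $\lambda$ stays away from zero, so $s$ stays bounded. A limit is a critical triple with $\mathsf q\le0$, which is impossible.

Suppose an adjoint pair has $f=\mathcal E_\nu-\ell^2\mathcal E_\lambda\le0$ on $[0,T]$. Extend it to $t<0$ by $(\lambda(0),0)$. Let $\psi(0)=0$, and let $\dot\psi$ equal $\sigma_0>0$ for $t\le0$, decrease linearly to zero on $[0,T]$, and vanish afterwards. Since $\mathsf q\le0$ for $t<0$,

$$\int_{\mathbb R}e^{2\psi}\mathsf q\,dt\le f(0)+\int_0^T2\dot\psi e^{2\psi}f\,dt\le0.$$

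Take a smooth, compactly supported $\varphi$ with $\int\varphi^2=1$. Put $g(t)=e^{\psi(t)}\varphi(t-t_0)$ and $\sigma=\dot\psi(t_0)$. Apply (21) on the line $\operatorname{Re}s=\sigma$ to the Fourier transforms of the columns of $(g\lambda,g\nu)$. This gives

$$c\int g^2(|\lambda|^2+|\nu|^2)\le\int g^2\mathsf q+2K_1\int(\dot g-\sigma g)^2|\lambda|^2+2K_1|A^\top\lambda(0)|^2\int_{t<0}g^2.$$

Now integrate over $t_0\in\mathbb R$. We have

$$\int(\dot g-\sigma g)^2dt_0\le2e^{2\psi}\Big(\int\dot\varphi^2+\frac{\sigma_0^2}{T^2}\int t^2\varphi^2\Big).$$

Given $\sigma_0$, the right side is at most $ce^{2\psi}/(2K_1)$ for a sufficiently wide $\varphi$ and all large $T$. We then obtain

$$c\,\mathcal E_\nu(0)\le K_1\|A\|^2|\lambda(0)|^2/\sigma_0.$$

This contradicts (5) if $\sigma_0>K_1\|A\|^2C/c$. Thus $\ell^*(T)\ge\ell$ for large $T$.

*No preview.* This part is standard $H_\infty$ duality, and we argue in the manner of [17]. With $W=\ell^2P^{-1}$ and $Y=LW$, (20) becomes

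$$W\succ0,\qquad\begin{pmatrix}AW+WA^\top+BY+Y^\top B^\top+\ell^2EE^\top&WH^\top\\HW&-I\end{pmatrix}\prec0.$$

Evaluate this quadratic form along an adjoint pair and integrate. The result is $\langle\lambda(0),W\lambda(0)\rangle+\ell^2\mathcal E_\lambda(0)<\mathcal E_\nu(0)$. Hence $\ell_{\rm LMI}\le\ell^*(0)$.

Conversely, suppose the inequality is infeasible for some $0<\ell<\ell^*(0)$. Separation and factorization of the dual matrix give $\Lambda\ne0$ and $\Gamma$ such that, with $\Xi=A^\top\Lambda+H^\top\Gamma$,

$$B^\top\Lambda=0,\qquad |\Gamma|\le\ell|E^\top\Lambda|,\qquad \Xi\Lambda^\top+\Lambda\Xi^\top\succeq0.$$

After an orthogonal change of columns, delete those in which $\Lambda$ vanishes, so that $\Lambda$ has full column rank. The last inequality then implies $\ker\Lambda^\top\subseteq\ker\Xi^\top$. So $\Xi=\Lambda S$ with $S+S^\top\succeq0$.

If $Sy=\mathbf i\omega y$ with $y\ne0$, then $(S+S^\top)y=0$. These eigenvectors therefore span a reducing subspace on which $S$ is skew. Each gives a critical triple, so $|\Gamma y|>\ell|E^\top\Lambda y|$. Thus the subspace is proper, and restricting to its real orthogonal complement preserves $|\Gamma|\le\ell|E^\top\Lambda|$.

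Now $-S$ is Hurwitz, and $\int_0^\infty e^{-St}(S+S^\top)e^{-S^\top t}dt=I$. The adjoint pair

$$\lambda=\Lambda e^{-St}(S+S^\top)^{1/2},\qquad \nu=\Gamma e^{-St}(S+S^\top)^{1/2}$$

has $\mathcal E_\nu(0)\le\ell^2\mathcal E_\lambda(0)$, a contradiction. □

The whole curve has a finite-dimensional description when $\rho=k$. Under Assumption 1 this includes every agent with $k=1$. In this case $G_{\rm in}$ is a square rational inner matrix, so $\mathcal N$ is finite-dimensional. Choose an orthonormal basis of $\mathcal N$. The shifts $\nu\mapsto\nu(\cdot+\tau)$ act on $\mathcal N$ as matrices $e^{-S\tau}$. Let $W$ now denote the matrix of the quadratic form $\nu\mapsto\|G_w^*\nu\|_2^2$.

**Theorem 3.** Suppose Assumption 1 holds with $\rho=k$, and $\ell^*(0)<\infty$.

i) For $\ell>0$, one has $\ell<\ell^*(T)$ if and only if the convex hull of

$$\{e^{-S^\top\tau}(I-\ell^2W)e^{-S\tau}:\ 0\le\tau\le T\} \tag{22}$$

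contains a positive definite matrix.

ii) $\ell^*(T)=\ell_{\rm LMI}+O(T^2)$ as $T\to0$.

iii) If $S$ is $2\times2$ with eigenvalues $\sigma\pm\mathbf i\omega$ and $\omega>0$, then $\ell^*(T)=\ell_\infty$ for all $T\ge\pi/(2\omega)$.

**Proof:** For a pair with coordinate matrix $a$,

$$f(\tau)=\mathcal E_\nu(\tau)-\ell^2\mathcal E_\lambda(\tau)=\operatorname{tr}\big(a^\top e^{-S^\top\tau}(I-\ell^2W)e^{-S\tau}a\big).$$

i) Necessity is Proposition 2. Conversely, a positive definite convex combination remains so for a slightly larger $\ell$, and it excludes $f\le0$ on $[0,T]$.

ii) At $\ell=\ell^*(0)$, the matrix $I-\ell^2W$ is positive semidefinite and has a unit null vector $a$. For this pair,

$$f(\tau)=|(I-\ell^2W)^{1/2}(e^{-S\tau}-I)a|^2=O(\tau^2),$$

while $\mathcal E_\lambda(\tau)\to\ell^{-2}$ as $\tau\to0$. Insert this pair in (4).

iii) Let $T_0=\pi/(2\omega)$. Every pair satisfies $e^{2\sigma\tau}f(\tau)=f_0+f_1\cos(2\omega\tau+\phi)$ for some constants $f_0,f_1,\phi$. If $f\le0$ at $0$ and at $T_0$, then $f_0\le0$. The pair with coordinates $[a\ \ e^{\sigma T_0}e^{-ST_0}a]$ then has $f(\tau)=2f_0e^{-2\sigma\tau}\le0$ for all $\tau$. So $\ell^*$ is constant on $[T_0,\infty)$, and Proposition 4 identifies its value. □

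**Remark 3.** Each matrix in (22) is congruent to $I-\ell^2W$. No single look-ahead time in this test therefore improves on (20). The gain comes entirely from combining several of them.

## VI. Example

Consider the agent

$$\dot x_1=x_1+x_2+p(x_3),\qquad \dot x_2=x_2+x_3,\qquad \dot x_3=u. \tag{23}$$

Its linear part is controllable. The matrix in Assumption 1 has determinant $\pm(\mathbf i\omega-1)^2$, so the assumption holds. By (3), the adjoint pairs are

$$\lambda_1=ae^{-t},\qquad \lambda_2=(b-at)e^{-t},\qquad \lambda_3=0,\qquad \nu=(at-b)e^{-t},$$

where $a,b$ are row vectors, not both zero. Their tail energies are

$$\mathcal E_\lambda(\tau)=\tfrac12e^{-2\tau}|a|^2,\qquad \mathcal E_\nu(\tau)=\tfrac12e^{-2\tau}\Big(\big|(\tau+\tfrac12)a-b\big|^2+\tfrac14|a|^2\Big).$$

The maximum of $|(\tau+\frac12)a-b|$ over $[0,T]$ is at least $T|a|/2$, with equality for $b=(T+1)a/2$. Therefore

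$$\ell^*(T)=\tfrac12\sqrt{1+T^2}.$$

Two look-ahead times suffice in (6), namely $0$ and $T$ with weights in the ratio $1:e^{2T}$. Indeed, the weighted sum is a positive multiple of

$$\Big|\frac{T+1}2a-b\Big|^2+\Big(\frac{1+T^2}4-\ell^2\Big)|a|^2.$$

For $\ell>1/2$, the matrix inequality (20) is infeasible. Nevertheless, every $\ell$-network of agents (23), including the single system itself, has an interface satisfying (9) as soon as

$$T>\sqrt{4\ell^2-1}.$$

For any $T<\sqrt{4\ell^2-1}$, Theorem 2 gives an $\ell$-network for which refining the grid never achieves the prescribed precision. For $\ell=2$, the critical preview is $\sqrt{15}$.

## VII. Conclusion

For Lipschitz networks of arbitrary size whose agents satisfy Assumption 1, formula (4) gives the exact trade-off between the preview available to an interface and the nonlinearity it can handle. Below the threshold, precision and input margin are linear in the grid size, with constants independent of the number of agents. Above it, there are networks for which neither memory, unbounded inputs nor a finer grid can replace the missing preview. The boundary case $\ell=\ell^*(T)$, the exact threshold for a fixed number of agents, and constraints with singular $M_3$ are not settled here.
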